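# Benchmark Snooping in Large-Scale Alpha Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

False discovery rate control protects a list of skilled funds against a search over funds. We ask whether it also withstands a search over benchmarks. We study the two-pass alpha tests of Giglio, Liao and Xiu for $N$ funds and $T$ periods, and allow the observable factors to be arbitrary functions of the returns being tested. The answer is governed by $B=\frac T2\log\log(N/T)$. With independent Gaussian idiosyncratic errors, a benchmark that yields $\mathcal R$ discoveries at nominal level $\tau$ has a false discovery proportion asymptotically no larger than the root $q\ge\tau$ of $q\log(q/\tau)-q+\tau=B/\mathcal R$. This holds for all benchmarks at once, so snooping costs nothing when $\mathcal R\gg B$. The bound is exact: it is attained by adding a single factor chosen to maximize the number of discoveries. When skilled funds number $o(B)$, that factor can drive the false discovery rate to one. We derive the exact adjustment of the nominal level that restores control, and extend the bound to weakly correlated and non-Gaussian errors.

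**Key words:** Benchmark Selection, Specification Search, False Discovery Rate, Two-Pass Regression, Latent Factors, Post-Selection Inference

## 1 Introduction

A study of fund performance involves two searches. One runs over funds, and multiple testing procedures are designed to account for it. The other runs over benchmarks. Hundreds of factors have been published, new ones are fitted to the returns they are meant to explain, and the reported model is often one of many that were tried. This second search changes every test statistic at once.

Giglio, Liao and Xiu (2018, 2021), henceforth GLX, give a framework in which its cost can be measured. They supplement the observable factors with principal components, estimate risk premia from the cross-section, screen out very negative statistics, and apply the Benjamini–Hochberg (B-H) procedure. The principal components recover whatever the observable factors omit. The alphas being tested therefore do not depend on which observable factors are used, although the statistics do. Their theory holds those factors fixed. What happens to the false discovery rate (FDR) if the factors are chosen after looking at the returns?

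We show that the answer depends on how the number of discoveries $\mathcal R$ compares with

$$B=\frac T2\log\log\frac NT ,\tag{1}$$

which we call the *snooping budget*. If $\mathcal R/B\to\infty$, the procedure needs no correction, however the factors were constructed. The number of factors may grow almost as fast as $T$. If $\mathcal R$ is comparable to $B$, the false discovery proportion (FDP) obeys an explicit bound that depends on $B/\mathcal R$. A reader can evaluate this bound without knowing which benchmarks were tried.

The bound cannot be improved, even in its constant. It is attained by a researcher who knows nothing about the true alphas and adds the one factor that produces the longest list. That factor can have an arbitrarily small estimated Sharpe ratio, so a plausibility check on its premium does not help. For a fixed benchmark, GLX need only a growing number of strong alphas. After a search, that number must grow faster than $B$. If it is $o(B)$, the FDR can tend to one.

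Our results are asymptotic and concern balanced panels. Exactness is proved for independent Gaussian errors and sufficiently dispersed alphas, and we show that some dispersion is necessary. The upper bound also covers correlated Gaussian errors. It extends to independent sub-Gaussian errors, and to the heteroskedasticity-robust standard errors of GLX, provided no single date receives a large weight.

The dependence of measured performance on the benchmark goes back to Roll (1978), who showed that the choice of index can reverse fund rankings, and to Lehmann and Modest (1987). Lo and MacKinlay (1990), White (2000) and Harvey, Liu and Zhu (2016) study searches over test assets, strategies and factors. FDR methods for alphas and other factor-adjusted means include Barras, Scaillet and Wermers (2010), Lan and Du (2019), Fan et al. (2019), and Zhao, Sun and Feng (2026). These papers take the factors as given or extract them by a prescribed estimator. To our knowledge, no earlier FDR guarantee allows the factors to be arbitrary functions of the data.

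In post-selection inference, Berk et al. (2013) protect a test against any choice of controls by enlarging its critical value. We find that a long enough list needs no enlargement. Goeman and Solari (2011) and Katsevich and Ramdas (2020) bound the FDP simultaneously over rejection sets formed from given p-values, whereas here the p-values themselves are chosen. Once the problem is reduced to counting points in half-spaces, generic uniform bounds (Li, Long and Srinivasan, 2001) give a budget of order $T\log(N/T)$, which is of larger order than (1).

The closest mathematical result is due to Montanari, Zhong and Zhou (2021). For $n$ Gaussian points in $\mathbb R^d$, they show that an *empty* half-space at distance $x$ exists up to the threshold $n\bar\Phi(x)\approx d\log x$, where $n,d\to\infty$ proportionally and then $x\to\infty$. The logarithm in their threshold has the same origin as the double logarithm in (1). We need the *most crowded* half-space in a joint limit, and we must relate half-spaces to estimated benchmarks. Our upper bound uses the Gaussian perturbation argument of PAC-Bayesian margin theory (Langford and Shawe-Taylor, 2002). It also uses the conditional validity of screened p-values (Zhao, Small and Su, 2019; Ellis, Pecanka and Goeman, 2020). Our lower bound uses Frieze's (1990) device of combining a second moment estimate with concentration.

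Section 2 describes the procedure and the correction, Section 3 gives magnitudes, and Section 4 concludes. Formal statements are in Appendix A and proofs in Appendix B.

## 2 Methodology

### 2.1 Model Setup

Excess returns follow the model of GLX,

$$r_{it}=\alpha_i+\beta_i'(\lambda+f_t-\mathbb Ef_t)+u_{it},\qquad i\le N,\ t\le T,$$

with $K$ factors that may be latent or nontradable. Write $\iota=1_T$, and let $F$ be the $T\times K$ matrix with rows $(\lambda+f_t-\mathbb Ef_t)'$. The $N\times T$ matrix of returns is

$$R=\alpha\iota'+\beta F'+U.\tag{2}$$

The rows of $R$ and $U$ are $r_i'$ and $u_i'$, and $\bar r=R\iota/T$. We write $P_A$ for the orthogonal projection onto the span of $A$, and set $M_A=I-P_A$, $M=M_{1_N}$ and $V=M_\iota F$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\bar\Phi=1-\Phi$.

The null hypotheses are $\alpha_i\le0$, and $\mathcal H_0$ indexes the true ones. They refer to (2) and do not change with the benchmark. If a procedure makes $\mathcal R$ rejections, $\mathcal F$ of them in $\mathcal H_0$, then $\mathrm{FDP}=\mathcal F/\max(\mathcal R,1)$ and $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$.

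### 2.2 Benchmarks Chosen from the Data

A *benchmark* consists of a $T\times J$ matrix $G$ of observable factors and a number $L$ of principal components. Given a cap $p\ge K+1$, we call it *admissible* if

$$J+L\le p\qquad\text{and}\qquad L\ge\operatorname{rank}\big(M_{(\iota,G)}F\big).$$

The second condition says that enough components are extracted to cover the omitted factors. It holds for every $G$ when $L\ge K$. Both $G$ and $L$ may depend on $R$ in any way. This freedom is available to anyone who forms combinations from a library of $T$ linearly independent series, since these span $\mathbb R^T$.

Fix $\tau\in(0,1/2)$ and a screening threshold $c_N\to\infty$. GLX (2018) take $c_N=\sqrt{\log\log N}$. We also allow $c_N=\infty$, which gives ordinary B-H.

**Algorithm 1** (Alpha tests with benchmark $(G,L)$).

- **S1.** Take $H$ with $H'H=TI$ whose columns span the demeaned columns of $G$ together with the first $L$ right singular vectors of $RM_{(\iota,G)}$. Set $\hat\beta=RH/T$ and $\hat u_i=M_{(\iota,H)}r_i$.
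- **S2.** Let $\hat\lambda$ minimize $\|M(\bar r-\hat\beta\hat\lambda)\|$, and set $\hat\alpha=\bar r-\hat\beta\hat\lambda$.
- **S3.** Set $\hat s_i=\|\hat u_i\|/\sqrt T$ and $t_i=\sqrt T\hat\alpha_i\big/\big(\hat s_i\sqrt{1+\|\hat\lambda\|^2}\big)$.
- **S4.** Apply B-H at level $\tau$ to the p-values $\bar\Phi(t_i)$ of the funds in $\hat{\mathcal I}=\{i:t_i>-c_N\}$.

The estimates and the screening step are those of GLX (2018, Algorithms 5 and 2). Step S3 uses the conventional standard error, and Appendix A.3 treats the robust one.

The benchmark acts on the estimated alphas through one vector of date weights, the normalized discount factor

$$w=\frac{\iota-H\hat\lambda}{\|\iota-H\hat\lambda\|}.$$

Indeed, $\hat\alpha=R(\iota-H\hat\lambda)/T$, so

$$t_i=\frac{r_i'w}{\hat s_i},\qquad H'R'MRw=0,\qquad \iota'w=\sqrt{\frac{T}{1+\|\hat\lambda\|^2}}.\tag{3}$$

The middle identity is the first-order condition of S2.

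### 2.3 The Cost of Snooping

A searched factor could mislead in three ways. It could distort the premia of the true factors, shrink the residual variances, or reweight the dates in favor of particular funds. The first-order condition in (3) rules out the first, uniformly over benchmarks. The second can affect only $O(T)$ funds. The third determines the answer.

The following heuristic explains its size. When the list has roughly $T$ funds, the B-H cutoff is near $x=\sqrt{2\log(N/T)}$. Two weight vectors select nearly disjoint sets of lucky funds once the angle between them is large relative to $1/x$. The sphere in $\mathbb R^T$ contains about $x^T\approx e^B$ such directions. In each direction, the number of lucky funds is approximately Poisson with mean $\tau\mathcal R$. The researcher obtains the largest of $e^B$ such counts.

Accordingly, define the Poisson rate function

$$D(b,a)=b\log(b/a)-b+a,$$

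and let $Q_\tau(y)$ be the root $q\ge\tau$ of $D(q,\tau)=y$. It is continuous and strictly increasing in $y$ and in $\tau$, with $Q_\tau(0)=\tau$. Let $\Lambda$ bound the largest eigenvalue of the idiosyncratic correlation matrix. Theorem 1 states that, simultaneously over admissible benchmarks,

$$\mathrm{FDP}\le Q_\tau(\Lambda B/\mathcal R)+o_P(1).\tag{4}$$

Theorem 2 shows that equality is attained when $\Lambda=1$.

### 2.4 Controlling the False Discovery Rate after a Search

Inverting (4) gives a procedure that remains valid under any search.

**Algorithm 2** (Snooping-adjusted B-H).

- **S1.** Fix a target $q\in(0,1/2)$ and a constant $k>0$. Let $\tau<q$ solve $D(q,\tau)=\Lambda/k$.
- **S2.** Choose any admissible benchmark, by any method, and run Algorithm 1 at level $\tau$.
- **S3.** Report the selected funds if there are at least $kB$ of them. Otherwise report none.

Its asymptotic FDR is at most $q$. When $\Lambda=1$, no larger level in S1 has this property.

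## 3 Magnitudes

Table 1 evaluates the limit in Theorem 2.

**Table 1: Limiting outcome of a one-factor search at nominal level 5%**

| Skilled funds $/B$ | Discoveries $/B$ | FDP |
|---|---|---|
| 46.6 | 51.8 | 10% |
| 3.71 | 4.94 | 25% |
| 0.71 | 1.43 | 50% |
| 0 | 0.49 | 100% |

*Note:* The entries solve $D(\mathrm{FDP},0.05)=B/\mathcal R$. They are not simulation results.

The FDP approaches its nominal level slowly. To guarantee 5% for lists of at least $20B$ funds, Algorithm 2 runs B-H at 0.79%.

The sample of GLX (2018) has $N=3{,}100$ and $T\approx270$, so $B\approx120$, and their lists contain between 602 and 1,121 funds. Our proofs neglect terms of order $T$, which at these dimensions are not small relative to $B$. The table therefore gives no numerical bound for that sample, and we do not suggest that its benchmarks were searched. The comparison indicates only that realistic lists are not long enough for a search to be presumed harmless.

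## 4 Conclusion

FDR control for two-pass alpha tests survives an unrestricted choice of observable factors once the number of discoveries is large relative to $T\log\log(N/T)$. At that scale, the worst-case FDP has an exact limit, and one factor does as much damage as many. Our lower bound establishes that this factor exists. We do not know whether it can be found in polynomial time.

# Appendix

## A Asymptotic Theory

Let $\ell=\log(N/T)$, so that $B=\frac T2\log\ell$. Limits are taken as $N,T\to\infty$ with $K$ fixed. The positive constants $c,C$ may change between lines.

### A.1 Technical Assumptions

**Assumption 1.** *The arrays $\alpha,\beta,F$ are nonrandom and satisfy:*

*(i) $\max_i\|\beta_i\|\le C$ and $\beta'M\beta\succeq cNI$;*

*(ii) $\|F\|\le C\sqrt T$ and $V'V\succeq cTI$;*

*(iii) $\|\alpha\|\le C\sqrt N$ and $\|\beta'M\alpha\|\le C\sqrt N$.*

Part (iii) identifies the risk premia. If the alphas are i.i.d. with bounded second moments, it holds with probability arbitrarily close to one for large $C$. Random alphas and factors that are independent of $U$ are thus covered by conditioning.

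**Assumption 2.** *The columns of $U$ are i.i.d. $\mathcal N(0,\Sigma_u)$. The variances satisfy $c\le\sigma_i^2\le C$, and the largest eigenvalue of the correlation matrix is at most a constant $\Lambda$.*

We write $z_i=u_i/\sigma_i$ and let $Z$ be the matrix with rows $z_i'$.

**Assumption 3.** *$N/T\to\infty$ and $p(\log N)^3=o(T)$.*

In particular, $T=o(B)$ and $B=o(N)$. The last assumption is used only for the lower bound.

**Assumption 4.**

*(i) $\Sigma_u$ is diagonal, $\Lambda=1$, and $c_N=O(\sqrt{\log N})$.*

*(ii) There are $N_0\ge cN$ zero alphas and $N_1$ positive alphas, with $N_1/B\to\vartheta\in[0,\infty)$. Moreover, $\min_{\alpha_i\ne0}|\alpha_i|\sqrt{T/\log N}\to\infty$.*

*(iii) $T\|M\alpha\|/(N\ell)\to\infty$.*

If the cross-sectional variance of the alphas is bounded away from zero, (iii) reads $N\ell^2=o(T^2)$. An example is $N\approx T^{3/2}$ with i.i.d. alphas equal to $1$ with probability $\vartheta B/N$, to $-1$ with probability $1/2$, and to $0$ otherwise.

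### A.2 Main Theoretical Results

**Theorem 1.** *Suppose Assumptions 1–3 hold, and fix $\epsilon>0$. With probability tending to one, every admissible benchmark with $\mathcal R\ge1$ satisfies*

$$\mathrm{FDP}\le Q_\tau(\Lambda B/\mathcal R)+\epsilon .$$

**Corollary 1.** *Suppose Assumptions 1–3 hold, and let an admissible benchmark be chosen by any measurable rule.*

*(i) If $\mathcal R/B\to\infty$ in probability, Algorithm 1 has $\limsup\mathrm{FDR}\le\tau$.*

*(ii) Algorithm 2 has $\limsup\mathrm{FDR}\le q$.*

*(iii) Suppose $\|\hat\lambda\|=O_P(1)$. Let $\mathcal A$ be a set of at least $cB$ funds with $\min_{i\in\mathcal A}\alpha_i\sqrt{T/\ell}\to\infty$. With probability tending to one, Algorithm 1 selects all but at most $2T=o(|\mathcal A|)$ of them.*

For the converse, fix a *baseline*, meaning an admissible benchmark with exactly $K$ factors. Examples are the true factors and the first $K$ principal components. Let $\mathcal G$ contain the benchmarks obtained by adding at most one series to the baseline's observable factors. Let $k^*$ be the unique positive root of

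$$Q_\tau(1/k)=1-\vartheta/k .$$

The root exists and is unique because the left side decreases from $\infty$ to $\tau$, while the right side is nondecreasing with limit one.

**Theorem 2.** *Suppose Assumptions 1–4 hold.*

*(i) Any benchmark that maximizes $\mathcal R$ over $\mathcal G$ satisfies*

$$\mathcal R/B\xrightarrow{P}k^*,\qquad \mathrm{FDP}\xrightarrow{P}Q_\tau(1/k^*)>\tau .$$

*In particular, $\mathrm{FDR}\to1$ if $\vartheta=0$.*

*(ii) The limits are the same if $\mathcal R$ is maximized over all admissible benchmarks. They are also the same if $\mathcal G$ is restricted so that the added series, scaled to unit variance, has an estimated premium of absolute value at most a fixed $\epsilon>0$.*

*(iii) If the level in Algorithm 2 is replaced by any larger level below $1/2$, then for some $\vartheta$ this choice of benchmark gives $\lim\mathrm{FDR}>q$.*

Assumption 4(iii) cannot be weakened by more than a power of $\ell$. When the alphas are nearly equal, the cross-sectional regression gives a searched factor too small a premium to do the full damage.

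**Proposition 1.** *Suppose Assumptions 1–3 hold and $T\|M\alpha\|/N=O(\ell^{-1/2})$. Fix $\epsilon>0$. With probability tending to one, every admissible benchmark with $\mathcal R\ge\epsilon B$ has $\mathrm{FDP}\le\tau+\epsilon$.*

### A.3 Non-Gaussian Errors and Robust Standard Errors

The standard error of GLX replaces $\hat s_i$ in (3) by

$$\tilde s_i=\Big(\sum_t\hat u_{it}^2w_t^2\Big)^{1/2}.$$

If $w$ puts a large weight on one date, $z_i'w$ need not be close to normal. A dummy factor for that date also removes its contribution to $\tilde s_i$. We therefore restrict the largest weight, which is observable.

**Theorem 3.** *Suppose Assumptions 1 and 3 hold and $c\le\sigma_i^2\le C$. Suppose the $z_{it}$ are independent, with mean zero, variance one and bounded sub-Gaussian norms. Then, with either $\hat s_i$ or $\tilde s_i$, the conclusion of Theorem 1 holds with $\Lambda=1$ over all admissible benchmarks satisfying*

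$$\|w\|_\infty\le p^{-1/2}(\log N)^{-3}.$$

## B Technical Proofs

All $O(\cdot)$ and $o(\cdot)$ terms have nonrandom bounds that do not depend on the benchmark. Inequalities are asserted for large $N$.

### B.1 An Expansion That Is Uniform over Benchmarks

**Lemma 1.** *With probability tending to one:*

*(i) $\|U\|\le C\sqrt N$, $\ \|U'M\beta\|\le C\sqrt{NT}$, $\ \|U'M\alpha\|\le C\sqrt T\|M\alpha\|$, and $\max_i\big|\|z_i\|-\sqrt T\big|\le C\sqrt{\log N}$.*

*(ii) For every matrix $A$ with $T$ rows, fewer than $T$ funds have $\|A'z_i\|>C\sqrt\ell\,\|A\|_F$, where $\|\cdot\|_F$ is the Frobenius norm.*

*Proof.* For a set $S$ of funds, the submatrix $Z_S$ is distributed as a matrix of norm at most $\sqrt\Lambda$ times a standard Gaussian matrix. Hence

$$\mathbb P\big(\|Z_S\|>\sqrt\Lambda(\sqrt{|S|}+\sqrt T+y)\big)\le e^{-y^2/2}.$$

This gives the bound on $\|U\|$. For fixed $b$, we have $U'b\sim\mathcal N(0,b'\Sigma_ub\,I_T)$, so the rest of (i) follows from concentration of the Gaussian norm.

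There are at most $e^{T(1+\ell)}$ sets of size $T$. Taking $y^2=6T\ell$ shows that all of them satisfy $\|Z_S\|^2\le CT\ell$. Then $\sum_{i\in S}\|A'z_i\|^2\le CT\ell\|A\|_F^2$ for every such $S$ and every $A$, which proves (ii). Q.E.D.

From now on we work on this event.

**Lemma 2.** *Every admissible benchmark has the following properties.*

*(i) $\|M_HV\|\le C$.*

*(ii) If $H'R'MRm=0$, then $\|F'm\|\le C(\sqrt{T/N}+T^{-1/2})\|m\|$.*

*(iii) Put $\mu_i=\alpha_i\iota'w/\sigma_i$. All but at most $2T$ funds, which we call irregular, satisfy $|z_i'w|\le C\sqrt\ell$, $\ \|\hat u_i-u_i\|\le C\sqrt{p\ell}$, and*

$$t_i=\big(1+o(\ell^{-1})\big)\big(\mu_i+z_i'w+o(\ell^{-1})\big).\tag{B.1}$$

*Proof.* (i) The matrix $(R-U)M_{(\iota,G)}=\beta F'M_{(\iota,G)}$ has rank at most $L$. By Weyl's inequality, the $(L+1)$th singular value of $RM_{(\iota,G)}$ is at most $\|U\|$. That singular value equals $\|RM_{(\iota,H)}\|$. Therefore

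$$\|\beta F'M_{(\iota,H)}\|\le2\|U\|\le C\sqrt N.$$

The claim follows from $\beta'\beta\succeq cNI$ and $M_{(\iota,H)}F=M_HV$.

(ii) By (i), $V'P_HV\succeq cTI$. Set $\Gamma=P_HV(V'P_HV)^{-1}$. Its columns lie in the span of $H$, and

$$\|\Gamma\|\le CT^{-1/2},\qquad R\Gamma=\beta+U\Gamma .$$

The hypothesis on $m$ therefore gives

$$(\beta+U\Gamma)'M\beta\,F'm=-(\beta+U\Gamma)'M\alpha\,\iota'm-\beta'MUm-\Gamma'U'MUm .$$

The matrix multiplying $F'm$ is $\beta'M\beta+O(\sqrt N)$, so its inverse is $O(1/N)$. For $\|m\|=1$, the three terms on the right are $O(\sqrt{NT})$, $O(\sqrt{NT})$ and $O(N/\sqrt T)$.

(iii) Apply Lemma 1(ii) with $A=w$ and with $A=(\iota,H)/\sqrt T$. Apart from at most $2T$ funds, we obtain $|z_i'w|\le C\sqrt\ell$ and $\|P_{(\iota,H)}z_i\|\le C\sqrt{p\ell}$. Since

$$\hat u_i-u_i=M_HV\beta_i-P_{(\iota,H)}u_i,$$

the bound on $\|\hat u_i-u_i\|$ follows, and

$$\hat s_i/\sigma_i=1+O\big(\sqrt{p\log N/T}\big)=1+o(\ell^{-1}).$$

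Finally, $r_i'w/\sigma_i=\mu_i+z_i'w+\beta_i'F'w/\sigma_i$. By (3) and (ii), the last term is $O(e^{-\ell/2}+T^{-1/2})=o(\ell^{-1})$. Q.E.D.

### B.2 Proof of Theorem 1 and Corollary 1

Let $\mathcal F(x)=\#\{i\in\mathcal H_0:t_i\ge x\}$. Fix $\theta>0$ and $\epsilon\in(0,1)$. We first show that, with probability tending to one, all admissible benchmarks and all $x\ge0$ satisfy

$$(1-\epsilon)\,\theta\,\mathcal F(x)\le(e^\theta-1)\,|\hat{\mathcal I}|\,\bar\Phi(x)+\Lambda B.\tag{B.2}$$

Fix a small $\delta>0$, and choose $c_0\ge2$ with $\Phi(c_0)\ge1-\delta$.

**Step 1. An exponential moment for a fixed direction.** For $y\ne0$, $a\ge0$ and $x'\ge-1$, define

$$X_i(y)=\frac{a\alpha_i}{\sigma_i}+\frac{z_i'y}{\|y\|},\qquad \nu=(e^\theta-1)\frac{\bar\Phi(x')}{\Phi(c_0)},$$

$$S(y)=\sum_{i\in\mathcal H_0}S_i,\qquad S_i=\theta\,1\{X_i(y)\ge x'\}-\nu\,1\{X_i(y)>-c_0\}.$$

For $i\in\mathcal H_0$, the variable $X_i(y)$ is normal with unit variance and nonpositive mean. Let $\pi_1=\mathbb P(X_i\ge x')$ and $\pi_0=\mathbb P(X_i>-c_0)$. Log-concavity of $\bar\Phi$ gives $\pi_1/\pi_0\le\bar\Phi(x')/\Phi(c_0)$. Hence

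$$\mathbb Ee^{S_i}=1-\pi_0+e^{-\nu}\big[\pi_0+(e^\theta-1)\pi_1\big]\le1-\pi_0+e^{-\nu}(1+\nu)\pi_0\le1.\tag{B.3}$$

We use Theorem 1(i) of Chen, Dafnis and Paouris (2015). If $\xi_1,\dots,\xi_n$ are jointly Gaussian and standard, with correlation matrix at most $\Lambda I$, then for nonnegative functions $g_i$,

$$\mathbb E\prod_ig_i(\xi_i)\le\prod_i\big(\mathbb Eg_i(\xi_i)^\Lambda\big)^{1/\Lambda}.$$

With (B.3), this yields $\mathbb Ee^{S(y)/\Lambda}\le1$.

**Step 2. Averaging over directions.** Let $\gamma=1/(A_0\sqrt\ell)$, where $A_0$ is a large constant depending on $\delta$. For a unit vector $w$, put

$$\Pi=\mathcal N\Big(0,\frac{1+\gamma^2}{T}I_T\Big),\qquad \rho_w=\mathcal N\Big(w,\frac{\gamma^2}{T}I_T\Big).$$

Their relative entropy is

$$\mathrm{KL}(\rho_w\|\Pi)=\frac T2\log(1+\gamma^{-2})=B+O(T).$$

Restrict $a\in[0,\sqrt T]$ and $x'\in[-1,\sqrt{2\ell}]$ to multiples of $1/N$. There are at most $N^3$ such pairs. By Fubini's theorem and Markov's inequality, with probability at least $1-1/N$ we have $\int e^{S/\Lambda}d\Pi\le N^4$ for every pair.

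Jensen's inequality gives $\int g\,d\rho\le\mathrm{KL}(\rho\|\Pi)+\log\int e^g d\Pi$ for every $\rho$ and bounded $g$. Thus, for all pairs and all unit vectors $w$,

$$\int S\,d\rho_w\le\Lambda\,\mathrm{KL}(\rho_w\|\Pi)+4\Lambda\log N=\Lambda B+O(T).\tag{B.4}$$

**Step 3. The perturbation barely moves a regular fund.** Hold the data and the benchmark fixed. Write $y=w+\gamma\xi/\sqrt T$ with $\xi\sim\mathcal N(0,I_T)$. Since $\ell^2=o(T)$, the event

$$\{\|\xi\|^2\le2T,\ \ |w'\xi|\le\gamma\sqrt T/2\}$$

fails with probability at most $e^{-\ell}$. On this event, $\big|\|y\|^2-1\big|\le3\gamma^2$. For a regular fund and large $A_0$, it follows that

$$\Delta_i:=\Big|\frac{z_i'y}{\|y\|}-z_i'w\Big|\le C\sqrt\ell\,\gamma^2+\frac{2\gamma|z_i'\xi|}{\sqrt T}\le\gamma\Big(1+\frac{4|z_i'\xi|}{\|z_i\|}\Big).$$

The ratio $z_i'\xi/\|z_i\|$ is standard normal. Taking $A_0$ large enough, we obtain

$$\rho_w\big(\Delta_i>\delta/\sqrt\ell\big)\le\delta,\qquad \rho_w(\Delta_i>1)\le3e^{-\ell}=3T/N.\tag{B.5}$$

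**Step 4. Proof of (B.2).** Let $x\in[0,\sqrt{2\ell}]$. Choose grid points with

$$|a-\iota'w|\le1/N,\qquad x-3\delta/\sqrt\ell\le x'\le x-2\delta/\sqrt\ell .$$

Because $|\alpha_i|\le C\sqrt N$, we have $a\alpha_i/\sigma_i=\mu_i+O(N^{-1/2})$.

Consider a regular null fund. If $t_i\ge x$, then (B.1) gives $\mu_i+z_i'w\ge x-o(\ell^{-1/2})$. By (B.5), $X_i(y)\ge x'$ with $\rho_w$-probability at least $1-\delta$.

If instead $i\notin\hat{\mathcal I}$, then $\mu_i+z_i'w\le-c_0-2$, because $c_N\to\infty$. In this case $X_i(y)>-c_0$ with $\rho_w$-probability at most $3T/N$.

Summing over funds, and allowing for the irregular ones,

$$\int S\,d\rho_w\ge\theta(1-\delta)\big(\mathcal F(x)-2T\big)-\nu\big(|\hat{\mathcal I}|+5T\big).$$

On $(-\infty,\sqrt{2\ell}]$, the normal hazard rate is at most $2\sqrt\ell$, so $\bar\Phi(x')\le e^{6\delta}\bar\Phi(x)$. Also $\nu$ is bounded. Combining these facts with (B.4),

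$$(1-\delta)\theta\mathcal F(x)\le\frac{e^{6\delta}}{1-\delta}(e^\theta-1)|\hat{\mathcal I}|\bar\Phi(x)+\Lambda B+O(T).\tag{B.6}$$

This extends to $x>\sqrt{2\ell}$, because then $\mathcal F(x)\le\mathcal F(\sqrt{2\ell})$ and $N\bar\Phi(\sqrt{2\ell})\le T$. Since $T=o(B)$, taking $\delta$ small proves (B.2).

**Step 5. The B-H cutoff.** When $\mathcal R\ge1$, the selected funds are exactly those with $t_i\ge\hat x$, where $|\hat{\mathcal I}|\bar\Phi(\hat x)=\tau\mathcal R$. We have $\hat x>0$ because $\tau<1/2$. Evaluate (B.2) at $\hat x$, divide by $\theta\mathcal R$, and use $\mathrm{FDP}\le1$. This gives

$$\mathrm{FDP}\le\frac{(e^\theta-1)\tau+v}{\theta}+\epsilon,\qquad v=\frac{\Lambda B}{\mathcal R}.$$

For $q\ge\tau$, we have $D(q,\tau)=\sup_{\theta>0}\{\theta q-(e^\theta-1)\tau\}$. The infimum of the fraction over $\theta>0$ is therefore $Q_\tau(v)$.

Only $v\in[0,D(1,\tau)]$ matters, since $Q_\tau(v)\ge1$ otherwise. By continuity and compactness, finitely many values of $\theta$ attain the infimum to within $\epsilon$ throughout this interval. Intersecting the corresponding events proves Theorem 1.

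Parts (i) and (ii) of Corollary 1 follow because $\mathrm{FDP}\le1$, $Q_\tau(0)=\tau$, and in Algorithm 2, $Q_\tau(\Lambda/k)=q$.

For part (iii), (3) and (B.1) show that all regular funds in $\mathcal A$ have $t_i\ge\sqrt{2\ell}$ with probability tending to one. They are selected because $N\bar\Phi(\sqrt{2\ell})\le T\le\tau(|\mathcal A|-2T)$. Q.E.D.

### B.3 Proof of Theorem 2

We first find a direction that favors many zero-alpha funds. We then construct a factor for which Algorithm 1 produces nearly that direction. Put $\varrho=1/\log\ell$. Given a unit vector $w_0$ and $h\perp w_0$, write

$$w_h=\frac{w_0+h}{\sqrt{1+\|h\|^2}}.$$

**Lemma 3.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. $\mathcal N(0,I_d)$, with $cN\le n\le N$ and $d/T\to1$. Fix a unit vector $w_0$ and constants $b>a>0$ with $D(b,a)<1$. Define $x$ by $n\bar\Phi(x)=aB$. With probability tending to one, some $h\perp w_0$ with $\|h\|\le\varrho$ satisfies*

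$$Y_h:=\#\{i:\xi_i'w_h\ge x\}\ge bB .$$

*Proof.* Note that $x^2/\ell\to2$. Let $\eta=(\log\ell)/\sqrt\ell$, and let $\mathcal X$ be a maximal $\eta$-separated subset of the ball of radius $\varrho$ in $w_0^\perp$. Comparing volumes,

$$\log|\mathcal X|\ge(d-1)\log(\varrho/\eta)=(1-o(1))B.$$

For distinct $h,h'\in\mathcal X$, we have $\|w_h-w_{h'}\|\ge\eta/2$. If both projections of $\xi_i$ are at least $x$, then $\xi_i'(w_h+w_{h'})\ge2x$. The probability $\pi_2$ that both are at least $x$ therefore satisfies

$$\pi_2\le\bar\Phi\Big(\frac{x}{\sqrt{1-\eta^2/16}}\Big)\le\bar\Phi(x)\,e^{-x^2\eta^2/32}=o(\bar\Phi(x)).$$

Choose $b'>b$ with $D(b',a)<1$, and put $\theta=\log(b'/a)$. Choose $\delta>0$ with $b'-2\delta>b$ and $D(b',a)+\theta\delta<1$. Define

$$W_h=\frac{e^{\theta Y_h}}{\mathbb Ee^{\theta Y_h}},\qquad \bar W=\frac1{|\mathcal X|}\sum_{h\in\mathcal X}W_h\,1\{|Y_h-b'B|\le\delta B\}.$$

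Under the measure $W_h\,d\mathbb P$, the count $Y_h$ is binomial with mean $(b'+o(1))B$. Hence $\mathbb E\bar W\to1$.

Next, $\log\mathbb Ee^{\theta Y_h}=(b'-a+o(1))B$. On the event in the indicator,

$$\log W_h\le\big(D(b',a)+\theta\delta+o(1)\big)B\le\log|\mathcal X|.$$

The diagonal terms thus contribute at most one to $\mathbb E\bar W^2$. For $h\ne h'$, with $\chi=e^\theta-1$,

$$\mathbb EW_hW_{h'}=\Big[\frac{1+2\chi\bar\Phi(x)+\chi^2\pi_2}{(1+\chi\bar\Phi(x))^2}\Big]^n\le e^{n\chi^2\pi_2}=e^{o(B)}.$$

Let $Y^*=\max_{h\in\mathcal X}Y_h$. By the Cauchy–Schwarz inequality,

$$\mathbb P\big(Y^*\ge(b'-\delta)B\big)\ge\mathbb P(\bar W>0)\ge e^{-o(B)}.\tag{B.7}$$

Deleting one point lowers $Y^*$ by zero or one, and these decrements sum to at most $Y^*$. For such self-bounding functions of independent variables, Boucheron, Lugosi and Massart (2000) prove

$$\mathbb P(Y^*\ge\mathbb EY^*+y)\le\exp\Big(-\frac{y^2}{2\mathbb EY^*+2y/3}\Big),\qquad \mathbb P(Y^*\le\mathbb EY^*-y)\le\exp\Big(-\frac{y^2}{2\mathbb EY^*}\Big).$$

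If $\mathbb EY^*<(b'-2\delta)B$ along a subsequence, the first inequality contradicts (B.7). So $\mathbb EY^*\ge(b'-2\delta)B$ eventually, and the second inequality gives $\mathbb P(Y^*\ge bB)\to1$. Q.E.D.

Now let $\mathcal S=\operatorname{span}(\iota,F)$, and take

$$w_0=\frac{M_F\iota}{\|M_F\iota\|},\qquad \zeta=U'M\alpha,\qquad e=\frac{M_{\mathcal S}\zeta}{\|M_{\mathcal S}\zeta\|}.$$

Assumption 1(ii) gives $\iota'w_0=\|M_F\iota\|\ge c\sqrt T$. Also $\zeta\sim\mathcal N(0,\omega^2I_T)$, where $\omega^2=\sum_i\sigma_i^2(M\alpha)_i^2\ge c\|M\alpha\|^2$.

**Lemma 4.** *With probability tending to one, the following holds for every $h$ orthogonal to $\mathcal S$ and to $e$ with $\|h\|\le\varrho$. Some benchmark in $\mathcal G$ has $\|w-w_h\|=o(\ell^{-1})$, and the standardized premium of its added series is $O(\varrho)$.*

*Proof.* With probability tending to one, $\omega\sqrt T/2\le\|M_{\mathcal S}\zeta\|\le\|\zeta\|\le2\omega\sqrt T$. Almost surely, $MR$ has full column rank, and the nonzero singular values of the residual matrix in the baseline's step S1 are distinct.

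Let $H_0$ be the baseline's factor matrix and $\mathcal S_0=\operatorname{span}(\iota,H_0)$. The spaces $\mathcal S$ and $\mathcal S_0$ have equal dimension, so Lemma 2(i) gives

$$\|P_{\mathcal S}-P_{\mathcal S_0}\|=\|M_{\mathcal S_0}P_{\mathcal S}\|\le CT^{-1/2}.\tag{B.8}$$

For $|\delta|\le1$, define the candidate factor

$$g_\delta=M_{\mathcal S_0}(h+\delta e)=h+\delta e+O(T^{-1/2}).$$

It is orthogonal to the baseline's observable factors and principal components. Projecting it out preserves those components and their singular values, and cannot increase the remaining singular values. Adding $g_\delta$ to the observable factors therefore gives an admissible benchmark whose factors span $(H_0,g_\delta)$.

Put $\kappa=\iota'w_0/T$. Let $m_\delta$ be the unique minimizer of $\|MRm\|$ over $m\in\kappa\iota+g_\delta+\operatorname{span}(H_0)$. It is affine in $\delta$ and satisfies $H_0'R'MRm_\delta=0$. By Lemma 2(ii), $\|F'm_\delta\|\le\|m_\delta\|$.

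Consider $v=m_\delta-w_0-h-\delta e$. We have $\iota'v=0$ and $V'v=F'v=F'm_\delta$. Hence

$$\|P_{\mathcal S}v\|\le CT^{-1/2}\|m_\delta\|\le CT^{-1/2}(3+\|v\|).$$

Also $M_{\mathcal S_0}v=-M_{\mathcal S_0}w_0=O(T^{-1/2})$. Writing $v=P_{\mathcal S}v+M_{\mathcal S_0}v+(P_{\mathcal S_0}-P_{\mathcal S})v$ and using (B.8), we conclude that

$$m_\delta=w_0+h+\delta e+O(T^{-1/2}).\tag{B.9}$$

The one remaining first-order condition of the enlarged benchmark is $\psi(\delta)=0$, where

$$\psi(\delta)=(Rg_\delta)'MRm_\delta=(\beta F'g_\delta+Ug_\delta)'M\big(\alpha\,\iota'w_0+\beta F'm_\delta+Um_\delta\big).$$

Since $F'(h+\delta e)=0$ and $\|F\|\le C\sqrt T$, we have $\|F'g_\delta\|\le C$. By Lemma 1(i), Assumption 1(iii) and $\zeta'h=0$,

$$\psi(\delta)=(\iota'w_0)\,\zeta'g_\delta+O(N)=(\iota'w_0)\big[\delta\|M_{\mathcal S}\zeta\|+O(\omega)\big]+O(N).$$

Thus $\psi$ changes sign on $[-\delta_0,\delta_0]$, where

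$$\delta_0=C\Big(\frac1{\sqrt T}+\frac{N}{\omega T}\Big)=o(\ell^{-1})$$

by Assumption 4(iii).

At a root of $\psi$, the vector $m_\delta/\kappa$ lies in $\iota+\operatorname{span}(H_0,g_\delta)$ and satisfies all the first-order conditions. It therefore equals $\iota-H\hat\lambda$. So $w=m_\delta/\|m_\delta\|$, and (B.9) gives the first claim. The standardized premium of $g_\delta$ has absolute value $\|g_\delta\|/(\kappa\sqrt T)=O(\varrho)$. If $g_\delta=0$, the benchmark is the baseline itself. Q.E.D.

We now prove the theorem.

**Step 1. Decoupling from $e$.** Let $\phi=\operatorname{diag}(\sigma_i)M\alpha/\omega$. This is a unit vector with $\zeta=\omega Z'\phi$. Take an independent $\xi\sim\mathcal N(0,I_T)$ and set

$$Z^*=(I-\phi\phi')Z+\phi\xi' .$$

The entries of $Z^*$ are i.i.d. standard normal and independent of $\zeta$.

The coordinate $(M\alpha)_i$ is the same for all $N_0$ zero-alpha funds, so $|\phi_i|\le CN^{-1/2}$ for each of them. With probability tending to one, all these funds satisfy

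$$\|z_i^*-z_i\|=|\phi_i|\,\|\xi-Z'\phi\|\le C\sqrt{T/N}=o(\ell^{-1}).$$

**Step 2. Lists of almost $k^*B$ funds are attained.** Take $k<k^*$ close to $k^*$, so that $\tau<1-\vartheta/k<Q_\tau(1/k)$. By homogeneity of $D$, this means $k-\vartheta>\tau k$ and $D(k-\vartheta,\tau k)<1$. We can therefore choose $0<a<\tau k$ and $b>k-\vartheta$ with $D(b,a)<1$. Define $x$ by $N_0\bar\Phi(x)=aB$.

Condition on $\zeta$. Apply Lemma 3 to the vectors $z_i^*$ of the zero-alpha funds, projected onto

$$\operatorname{span}(w_0)\oplus\big(\mathcal S+\operatorname{span}(e)\big)^\perp ,$$

which has dimension $T-K-1$. We obtain $h$ with $z_i^{*\prime}w_h\ge x$ for at least $bB$ of these funds. Take the benchmark that Lemma 4 associates with $h$.

By Lemma 1(ii), all but $T$ funds satisfy $|z_i'(w-w_h)|=o(\ell^{-1/2})$. With Step 1 and (B.1), at least $bB-3T$ zero-alpha funds have $t_i\ge x'$, where $x'=x-o(\ell^{-1/2})$. Note that $\bar\Phi(x')=(1+o(1))\bar\Phi(x)$.

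Since $\iota'w\ge c\sqrt T$, Assumption 4 and (B.1) have two further consequences. Every regular fund with positive alpha has $t_i\ge x'$, and every regular fund with negative alpha is screened out. Therefore

$$\#\{i:t_i\ge x'\}\ge bB+N_1-5T\ge kB,$$

$$|\hat{\mathcal I}|\,\bar\Phi(x')\le(N_0+N_1+2T)\,\bar\Phi(x')=(a+o(1))B\le\tau kB .$$

So B-H selects at least $kB$ funds. The existence of this benchmark is an event that depends only on the data, and we have shown that its probability tends to one.

**Step 3. Longer lists are not attained.** Every benchmark has $\mathrm{FDP}\ge1-N_1/\mathcal R$. Fix $k>k^*$. By Theorem 1, an admissible benchmark with $\mathcal R\ge kB$ would satisfy

$$1-\vartheta/k-o(1)\le Q_\tau(1/k)+\epsilon .$$

This is impossible for small $\epsilon$.

In each of the three classes in parts (i) and (ii), a maximizer therefore has $\mathcal R/B\to k^*$ in probability. Its FDP lies between $1-N_1/\mathcal R$ and $Q_\tau(B/\mathcal R)+o_P(1)$. Both bounds converge to $Q_\tau(1/k^*)$.

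**Step 4. Part (iii).** Let $k$ and $\tau$ be as in Algorithm 2, and let $\tau'\in(\tau,1/2)$. Then $Q_{\tau'}(1/k)>q$. Choose $k'>k$ with $q<Q_{\tau'}(1/k')\le1$, and set $\vartheta=k'(1-Q_{\tau'}(1/k'))$. Part (i) at level $\tau'$ gives $\mathcal R/B\to k'$. The list is thus reported with probability tending to one, and its FDP converges to $Q_{\tau'}(1/k')>q$. Q.E.D.

### B.4 Proof of Proposition 1

Bernstein's inequality and a net of the unit sphere in $\mathbb R^T$ give, with probability tending to one,

$$\|U'MU-\operatorname{tr}(M\Sigma_u)I_T\|\le C\sqrt{NT}.$$

Moreover, $\operatorname{tr}(M\Sigma_u)\ge cN$.

For an admissible benchmark, let $\mathcal S_1=\operatorname{span}(\iota,P_HV)$ and $h=M_{\mathcal S_1}w$. Then $h$ lies in the span of $H$, $F'h=0$, and $h'w=\|h\|^2$. In particular $Rh=Uh$, and (3) gives

$$0=h'U'M(\alpha\,\iota'w+\beta F'w+Uw).$$

By Lemmas 1 and 2, $cN\|h\|^2\le C\|h\|\big(T\|M\alpha\|+\sqrt{NT}\big)$. Hence $\|h\|=O(\ell^{-1/2})$.

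As in (B.8), $\|P_{\mathcal S}-P_{\mathcal S_1}\|\le CT^{-1/2}$. We also have $P_{\mathcal S}=P_F+w_0w_0'$ and, by Lemma 2(ii), $\|P_Fw\|\le CT^{-1/2}$. Thus $\|w-(w_0'w)w_0\|=O(\ell^{-1/2})$. Since $\iota'w>0$ and $\iota'w_0\ge c\sqrt T$, it follows that $\|w-w_0\|=O(\ell^{-1/2})$.

Now repeat Section B.2 with $\Pi=\rho_{w_0}$. The relative entropy becomes $T\|w-w_0\|^2/(2\gamma^2)=O(T)$, so (B.6) holds without the term $\Lambda B$. Evaluate it at $\hat x$, divide by $\theta\mathcal R\ge\theta\epsilon B$, and take $\theta$ and $\delta$ small. Q.E.D.

### B.5 Proof of Theorem 3

**Step 1. The expansion.** An $n\times T$ matrix with independent, centered entries of bounded sub-Gaussian norm has operator norm at most $C(\sqrt n+\sqrt T+y)$ with probability at least $1-2e^{-y^2}$ (Vershynin, 2018, Theorem 4.4.5). With Bernstein's inequality for the vector norms, this proves Lemma 1 as before. Lemma 2 follows unchanged.

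For the robust standard error, note that $\max_{i,t}z_{it}^2\le C\log N$ with probability tending to one. The variables $\min(z_{it}^2,C\log N)$ are independent and have means within $1/N$ of one. Center them, divide by $\log N$, and apply Lemma 1(ii) with $A=(w_t^2)_{t\le T}$, whose norm is at most $\|w\|_\infty$. All but $T$ funds then satisfy

$$\Big|\sum_tz_{it}^2w_t^2-1\Big|\le C(\log N)^{3/2}\|w\|_\infty+\frac1N=o(\ell^{-1}).$$

For regular funds,

$$\Big|\tilde s_i-\sigma_i\Big(\sum_tz_{it}^2w_t^2\Big)^{1/2}\Big|\le\|w\|_\infty\|\hat u_i-u_i\|=o(\ell^{-1}).$$

Hence (B.1) also holds with $\tilde s_i$, with at most $3T$ irregular funds.

**Step 2. The exponential moment.** Call $y$ *diffuse* if $\|y\|_\infty/\|y\|\le\eta:=(\log N)^{-2}$. We use the Cramér expansion in Fan, Grama and Liu (2013, Theorems 2.1 and 2.2). For diffuse $y$ and $0\le x\le c/\eta$, it gives

$$\Big|\log\frac{\mathbb P(z_i'y/\|y\|>x)}{\bar\Phi(x)}\Big|\le C\big(x^3\eta+(1+x)\eta|\log\eta|\big),$$

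and the same bound holds for the lower tail. Upper tail probabilities are therefore $(1+o(1))\bar\Phi(x)$, uniformly over $x\le3\sqrt\ell$.

In Step 1 of Section B.2, multiply $\nu$ by $1+\delta$, and set $S(y)=0$ unless $y$ is diffuse. If $x'-a\alpha_i/\sigma_i\le3\sqrt\ell$, the normal approximation applies to both $\pi_0$ and $\pi_1$, and (B.3) holds. Otherwise $\pi_1\le e^{-\ell}$, so $\mathbb Ee^{S_i}\le1+e^\theta T/N$. Independence across funds gives $\mathbb Ee^{S(y)}\le\exp(e^\theta T)$. This changes (B.4) only by $O(T)$.

**Step 3. The perturbed direction is diffuse.** Since $\|w\|_\infty\ge T^{-1/2}$, we have $\|y\|_\infty\le\|w\|_\infty(1+\|\xi\|_\infty)$. Also $\|\xi\|_\infty\le2\sqrt{\log N}$ outside an event of probability $2T/N^2$. So $y$ is diffuse with $\rho_w$-probability $1-o(1)$.

The truncation therefore reduces the positive contribution of each regular fund to $\int S\,d\rho_w$ by $o(1)$, and it can only shrink the negative contributions. Steps 4 and 5 of Section B.2 now apply. Q.E.D.
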